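# Optimal Error Exponents for Threshold-Based GMD Decoding of Randomly Labeled Concatenated Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far threshold-based $z$-trial decoding of concatenated codes can be improved by changing the outer code and its decoder. We assume a binary symmetric channel, inner Maximum-Likelihood decoding, fixed thresholds, and randomly labeled inner codewords. Decoding succeeds if some trial returns the transmitted codeword.

Our main result is a lower bound on the residual codeword error probability for every outer code and every deterministic error/erasure decoder that returns at most $L$ codewords per trial. A construction meets the bound in the exponent for long codes. We also determine the exponent of collaborative decoding of $\ell$-Interleaved Reed–Solomon codes, including its decoding failures. It approaches the optimum for $L=1$ as $\ell$ grows.

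If Forney's linear bounds on the inner exponents are taken as exact, as in earlier work, the optimal exponent per unit of outer redundancy is $\min\{E,\,S(2E+R)/(2S+1)\}$. Here $E$ and $R$ are the inner exponent and rate, and $S=L+\dots+L^z$. Without this approximation, we find the optimum over all inner codes for $R\to0$. In that limit, the loss due to using only $z$ trials is at least of order $z^{-2}$ for $L=1$, but exponentially small in $z$ for $L\ge2$.

## I. Introduction

Forney's *Generalized Minimum Distance (GMD)* decoding [1], [2] calls an outer error/erasure decoder several times, erasing more and more of the unreliable inner decisions. With enough trials, its error probability is about $\exp(-ndE)$, where $n$ and $E$ are the length and error exponent of the inner code and $d$ is the outer distance. With a fixed number $z$ of trials, $E$ is generally replaced by a smaller number, which we call the *exponent* of the scheme.

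Blokh and Zyablov [3] optimized the erasing thresholds for outer *Bounded Minimum Distance (BMD)* decoding. Senger, Sidorenko, Bossert, and Zyablov [4] considered *$\frac{\ell+1}{\ell}$-extended Bounded Distance* decoders, which correct $\varepsilon$ errors and $\tau$ erasures whenever $\frac{\ell+1}{\ell}\varepsilon+\tau\le d-1$. They later treated arbitrary tradeoff factors [5]. Using a linear approximation of the inner exponents, they arrive at

$$
\mathcal E_{\rm BD}=\frac{2S_z(\ell)}{2S_z(\ell)+1}\,E,\qquad S_z(\ell):=\ell+\dots+\ell^z. \tag{1}
$$

We quote this formula from [5, Theorem 3]. It solves the optimality conditions of [4], although the expression printed in the preprint of [4] differs from it for $z,\ell\ge2$.

Formula (1) leaves two questions open. First, another outer code or decoder might do better. Second, the motivating example, collaborative decoding of *$\ell$-Interleaved Reed–Solomon (IRS)* codes, might do worse. Beyond half the distance, this decoder fails for some error values [6]–[8]. The probability of these values is a negative power of the outer alphabet size, so it can affect the exponent.

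We answer both questions for long codes with fixed thresholds and randomly labeled inner codewords. Random labeling makes the error values uniform, as is usually assumed for IRS codes. Both answers depend on the inner rate $R$ as well as on the inner exponents. For instance, under the approximation of [4], [5] and for $\ell\ge2$, collaborative decoding attains (1) if and only if $R\ge\mathcal E_{\rm BD}$. Without that approximation, we give parameters for which no outer decoder with a single output attains (1).

Other work on few trials optimizes the erasing rule for a given outer decoder [9]–[11], or approaches Forney's exponent with a large constant number of trials [12]. We keep the erasing rule and optimize the outer code and decoder. Several of our tools are known. Coding for a symmetric super channel and averaging over trials go back to Forney [1], [2]. The lower bound uses a probabilistic form of the hybrid word behind the generalized Singleton bound [13]. We also use expurgation [14] and the two-codeword argument of Shannon, Gallager, and Berlekamp [15]. Our contribution is a pair of matching bounds on the probability that all $z$ trials fail together.

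Section II fixes the model. Section III proves the lower bound, and Section IV gives the matching construction. IRS codes are treated in Section V. In Section VI, we calculate thresholds and exponents under the linear approximation, which we drop again in Section VII. Section VIII concludes.

## II. Threshold-Based Decoding of Concatenated Codes

The *inner* code is binary, with length $n$, $Q$ codewords, and rate $R=(\ln Q)/n$ nats. It is either fixed or drawn from an ensemble, independently for each outer position. The *outer* code is any set of $Q^K$ equiprobable words of length $N$ over a $Q$-ary alphabet. We put $d:=N-K+1$, which is the minimum distance if the outer code is MDS. The channel is a *Binary Symmetric Channel (BSC)* with crossover probability $0<e<1/2$.

We assume *random labeling* throughout. At each position, an independent uniformly random bijection maps outer symbols to inner codewords. The receiver applies *Maximum Likelihood (ML)* decoding to the inner word $\mathbf r$, breaking ties without regard to the labels, and then inverts the bijection. The decision $\tilde{\mathbf u}$ has reliability

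$$
v:=\frac1n\ln\frac{\Pr(\mathbf r\mid\tilde{\mathbf u})}{\sum_{\mathbf u\ne\tilde{\mathbf u}}\Pr(\mathbf r\mid\mathbf u)}.
$$

Thresholds $T_1\le\dots\le T_z$ are fixed before transmission, and trial $k$ erases the symbols with $v<T_k$.

An *outer decoder with list size $L$* is a deterministic map from words with erasures to sets of at most $L$ codewords. Every trial uses the same map, and the map has no other input. Its complexity is unrestricted. As in [4], the residual codeword error probability $P_e$ is the probability that no trial returns the transmitted codeword.

A symbol has *class* $i\in\{0,\dots,z\}$ if it is kept exactly in trials $1,\dots,i$. Its *state* consists of its class and of whether it is correct. By random labeling, the states are i.i.d. and independent of the outer codeword. Given the states, the wrong symbols are independent, and each is uniform over its $Q-1$ possible values.

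Let $\overline p_i$ and $\underline p_i$ be the probabilities of a correct and of a wrong symbol of class $i$. Define

$$
\begin{aligned}
p_{\rm E}(k)&:=\Pr(\text{symbol wrong and kept in trial }k),\\
p_{\rm X}(k)&:=\Pr(\text{symbol wrong or erased in trial }k),
\end{aligned}
$$

and $p_{\rm X}(z+1):=1$. For $k=1,\dots,z$ we have

$$
p_{\rm E}(k)=\sum_{i=k}^z\underline p_i\le p_{\rm X}(1),\qquad
p_{\rm X}(k+1)=p_{\rm X}(1)+\sum_{i=1}^k\overline p_i. \tag{2}
$$

An ML decision has posterior probability at least $1/Q$, so

$$
\overline p_i\ge\underline p_i/(Q-1). \tag{3}
$$

By *long codes* we mean that $n,N\to\infty$, the inner rate tends to some $R>0$, $N\le Q$, and $d/N$ stays bounded away from zero. The parameters $z,L,\ell$ are fixed. An exponent $\mathcal E$ is *achieved* if $P_e\le\exp(-nd(\mathcal E-o(1)))$.

## III. A Lower Bound for Arbitrary Outer Decoders

Two events make all trials fail with substantial probability. In the first, $d$ symbols carry almost no information in any trial. In the second, the early trials cannot distinguish $L+1$ codewords, while the late trials erase the symbols that point to the transmitted one. These events lead to the quantity

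$$
\pi_L:=\max_{1\le k\le z}\max\left\{p_{\rm X}(1),\ \left[\left(\frac{p_{\rm E}(k)}{Q}\right)^{L}p_{\rm X}(k+1)\right]^{\frac1{L+1}}\right\}. \tag{4}
$$

**Theorem 1.** *Let $Q\ge\max\{N,4zL(L+1)\}$. Under random labeling, every outer code with $Q^K$ codewords and every outer decoder with list size $L$ satisfy*

$$
P_e\ge\frac{\pi_L^{\,d+L}}{2(L+1)(2z)^{N+L}}.
$$

*Proof.* Let $I$ be the first $K-1$ positions and $J$ the remaining $d$ positions. A *fiber* is a nonempty set consisting of all codewords with a given restriction to $I$. There are at most $Q^{K-1}$ fibers. Hence the fiber $\mathcal F$ of a uniform codeword satisfies

$$
\mathbb E\,|\mathcal F|^{-1}\le1/Q. \tag{5}
$$

*First event.* With probability $p_{\rm X}(1)^d$, every symbol in $J$ is wrong or has class $0$. Fix such states and consider one trial. All its unerased symbols in $J$ are wrong.

Suppose that these symbols were replaced by independent uniform ones. The input would then depend on the codeword only through its fiber, so by (5) the trial would succeed with probability at most $L/Q$. The true probability of any event is at most $(Q/(Q-1))^d\le4$ times its probability after this replacement. A union bound over the trials gives

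$$
P_e\ge(1-4zL/Q)\,p_{\rm X}(1)^d\ge p_{\rm X}(1)^d/2.
$$

This proves the theorem if $\pi_L=p_{\rm X}(1)$.

*Second event.* Otherwise, let $k$ attain the maximum in (4). Since $p_{\rm E}(k)\le p_{\rm X}(1)$, we must have $p_{\rm X}(k+1)>2p_{\rm X}(1)$. In particular, $p_{\rm X}(1)<1/2$. By (2), there are classes $1\le h\le k\le i$ and $h'\ge h$ with

$$
\underline p_i\ge\frac{p_{\rm E}(k)}z,\qquad
\overline p_h\ge\frac{p_{\rm X}(k+1)}{2z},\qquad
\overline p_{h'}\ge\frac1{2z}.
$$

To obtain $h'\ge h$, let $h$ and $h'$ be the largest maximizers of $\overline p$ on $\{1,\dots,k\}$ and on $\{1,\dots,z\}$, respectively.

Split $J$ into blocks $J_0,\dots,J_L$ of size at most $t:=\lceil d/(L+1)\rceil$, and consider an auxiliary experiment. Draw a fiber with probability proportional to its size. Draw $\mathbf c_0,\dots,\mathbf c_L$ independently and uniformly from it, and draw $b$ uniformly from $\{0,\dots,L\}$. The transmitted codeword is $\mathbf c_b$, which is uniform over the code. The received symbols and their classes are as follows.

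- On $I$, they are the common symbols of the fiber, with class $h'$.
- On $J_b$, they are the symbols of $\mathbf c_b$, with class $h$.
- On $J_a$, $a\ne b$, they are the symbols of $\mathbf c_a$, with class $i$.

In the true channel, each outcome of the third kind has probability at least $\underline p_i/Q$. If the symbol happens to be correct, this follows from (3). Thus every output of the auxiliary experiment has, given the transmitted codeword, true probability at least

$$
\rho:=\overline p_{h'}^{\,K-1}\,\overline p_h^{\,t}\,(\underline p_i/Q)^{Lt}\ge(2z)^{-(N+L)}\pi_L^{\,d+L},
$$

where we used $(L+1)t\le d+L$. Its conditional probability in the auxiliary experiment is at most one. Therefore $P_e\ge\rho P'_e$, where $P'_e$ is the error probability in the auxiliary experiment.

Trials $1,\dots,h$ erase nothing. They have the same input, and this input does not depend on $b$. By (5), the $\mathbf c_a$ are distinct except with probability at most $\binom{L+1}2/Q$. If they are distinct, the common list misses one of them. So these trials all fail with probability at least $\frac1{L+1}-\frac L{2Q}$.

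Every later trial erases $J_b$. Its input is determined by $b$ and the $\mathbf c_a$ with $a\ne b$. Given these, $\mathbf c_b$ is uniform in the fiber, so by (5) the trial succeeds with probability at most $L/Q$. Altogether,

$$
P'_e\ge\frac1{L+1}-\frac{zL}Q\ge\frac1{2(L+1)}.\qquad\blacksquare
$$

## IV. A Matching Construction

The trials share their error values, so their failure probabilities cannot be multiplied. The following lemma handles this dependence by combining a worst-case guarantee with a bound for a single trial. We use it here and in Section V.

**Lemma 1.** *Let $d'\ge1$, $B\ge1$, and $0\le\eta\le1$. Fix any codeword and any $\varepsilon$ error and $\tau$ erasure positions, and put $g:=d'-\varepsilon-\tau$. Suppose that, for uniform error values, the failure probability $P_f$ of the outer decoder always satisfies*

$$
P_f=0\ \text{ if }\varepsilon<Lg,\qquad\text{and}\qquad P_f\le BQ^{\eta\varepsilon-Lg}. \tag{6}
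$$

*Then $P_e\le B(2z+1)^N\pi^{d'}$, where $\pi$ is the maximum over $k=1,\dots,z$ of*

$$
p_{\rm X}(1),\qquad
\big[p_{\rm E}(k)^Lp_{\rm X}(k+1)^\eta\big]^{\frac1{L+\eta}},\qquad
\big[(Q^{\eta-1}p_{\rm E}(k))^Lp_{\rm X}(k+1)\big]^{\frac1{L+1}}. \tag{7}
$$

*Proof.* Put $\gamma:=-\ln\pi$ and $\kappa:=L\ln Q$. For $k=0,\dots,z$, let

$$
\beta_k:=\max\{0,\gamma+\ln p_{\rm X}(k+1)\},\qquad
\beta'_k:=\min\{\beta_k,\kappa\},\qquad
\beta''_k:=\beta_k-\beta'_k.
$$

These sequences are nondecreasing, with $\beta_0=0$ and $\beta_z=\gamma$. Give trial $k$ the weights $y'_k:=\beta'_k-\beta'_{k-1}$ and $y''_k:=\beta''_k-\beta''_{k-1}$.

Fix the states of all symbols. Let $\varepsilon_k,\tau_k,g_k$ refer to trial $k$, and let $F$ be the conditional probability that all trials fail. For each $k$, (6) gives $F\le B\exp(\kappa(\eta\varepsilon_k/L-g_k))$. We raise these bounds to the powers $y'_k/\kappa$, whose sum is at most one. Since $F\le1$, their product gives

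$$
F\le B\exp\sum_k y'_k(\eta\varepsilon_k/L-g_k).
$$

If $F>0$, then $\varepsilon_k/L-g_k\ge0$ for all $k$. We may therefore add $\sum_k y''_k(\varepsilon_k/L-g_k)$ in the exponent. Sorting the terms by symbols yields $F\le B\pi^{d'}\prod_{j=1}^N\exp\omega_j$, where

$$
\omega_j=\begin{cases}
\gamma&\text{for class }0,\\
\gamma-\beta_k&\text{for a correct symbol of class }k\ge1,\\
\gamma+(\eta\beta'_k+\beta''_k)/L&\text{for a wrong symbol of class }k\ge1.
\end{cases}
$$

By independence, it remains to show that each of these $2z+1$ cases contributes at most one to $\mathbb E\exp\omega_j$. Class $0$ contributes at most $p_{\rm X}(1)/\pi\le1$. A correct symbol of class $k$ contributes at most $p_{\rm X}(k+1)\exp(\gamma-\beta_k)\le1$. A wrong symbol of class $k$ contributes at most

$$
\frac{p_{\rm E}(k)}\pi\max\left\{\exp(\eta\beta_k/L),\ Q^{\eta-1}\exp(\beta_k/L)\right\}.
$$

If $\beta_k=0$, this is at most one by (2). Otherwise $\exp\beta_k=p_{\rm X}(k+1)/\pi$, and it is at most one by the last two terms of (7). $\blacksquare$

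**Theorem 2.** *Let $\Delta:=\lceil\log_Q(12(L+5)^N)\rceil$ and $d\ge\Delta+2$. There are an outer code with $Q^K$ codewords and a decoder with list size $L$ such that, for all randomly labeled inner codes and all thresholds,*

$$
P_e\le(2z+1)^N\pi_L^{\,d-1-\Delta}.
$$

*Proof.* For $\eta=0$, the maximum of (7) is $\pi_L$. So it suffices to establish (6) with $\eta=0$, $B=1$, and $d'=d-1-\Delta$.

The decoder returns the $L$ codewords that have the most agreements with its input, with ties broken in a fixed order. The transmitted codeword has

$$
\alpha:=N-\varepsilon-\tau=K+\Delta+g
$$

agreements. A failure requires $L$ *competitors*, that is, other codewords with at least $\alpha$ agreements.

Draw $2Q^K$ independent uniform words. The number of *coincidences* of $L+1$ words is the sum, over all positions, of $L+1$ minus the number of distinct symbols. We delete a word in each of three cases.

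1. *It equals another word.* This has probability at most $2Q^{K-N}\le1/6$.

2. *Together with $L$ other words, it has at least $Z:=L(K+\Delta)$ coincidences.* Reveal the $NL$ symbols of $L$ given other words one at a time. Each repeats an earlier symbol in its position with conditional probability at most $L/Q$. Hence this case has probability at most
$$
(2Q^K)^L\binom{NL}Z(L/Q)^Z\le\big(2(L+1)^NQ^{-\Delta}\big)^L\le1/6.
$$

3. *For some error and erasure positions, the probability of $L$ competitors, taken over the error values, exceeds $Q^{-Lg}$.* The ensemble average of this probability is at most $(2Q^K2^NQ^{-\alpha})^L$. By Markov's inequality and a union bound over the $3^N$ patterns, this case has probability at most $3^N(2^{N+1}Q^{-\Delta})^L\le1/6$.

For some realization, at least $Q^K$ words survive, and we keep $Q^K$ of them. Deleting words creates no competitors, so the third rule gives $P_f\le Q^{-Lg}$.

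Finally, suppose that $L+1$ codewords each agree with the input in at least $\alpha$ of its $\alpha+\varepsilon$ unerased positions. They then have at least

$$
(L+1)\alpha-(\alpha+\varepsilon)=Z+Lg-\varepsilon
$$

coincidences. The second rule excludes this for $\varepsilon<Lg$. $\blacksquare$

## V. Collaborative Decoding of IRS Codes

Let $Q=q^\ell$ for a prime power $q\ge N$. Fix distinct locators $\xi_j\in\mathbb F_q$ and nonzero multipliers $\nu_j\in\mathbb F_q$. The $\ell$-IRS code consists of the words with symbols $\mathbf c_j\in\mathbb F_q^\ell$ that satisfy $\sum_j\nu_j\xi_j^a\mathbf c_j=\mathbf 0$ for $0\le a\le d-2$.

Let $\Gamma$ be the erasure locator polynomial, $W$ the set of the $\varepsilon$ error positions, and $\mathbf e_j$ the error values. The *collaborative decoder* finds the least $t$ for which a monic polynomial $\Lambda$ of degree $t$ solves the key equation

$$
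\sum_{j\in W}\nu_j\Gamma(\xi_j)\Lambda(\xi_j)\xi_j^a\,\mathbf e_j=\mathbf 0,\qquad 0\le a<d-1-\tau-t.
$$

The left side can be calculated from the syndromes. If $\Lambda$ is unique, has $t$ distinct roots among the unerased locators, and $t+\tau\le d-1$, the decoder erases these positions too and performs erasure decoding. Otherwise it declares a failure.

The following criterion and bound are essentially known [7], [8]. We include a proof in the form we need.

**Lemma 2.** *Put $g:=d-1-\varepsilon-\tau$. The collaborative decoder succeeds if and only if $g\ge0$ and the system*

$$
\sum_{j\in W}w_j\xi_j^a\,\mathbf e_j=\mathbf 0,\qquad0\le a<g, \tag{8}
$$

*has no nonzero solution $\mathbf w\in\mathbb F_q^W$. It satisfies (6) with $L=1$, $\eta=1/\ell$, $B=4$, and $d'=d-1$.*

*Proof.* The true error locator solves the key equation for $t=\varepsilon$. If the stated condition holds, every solution of degree at most $\varepsilon$ vanishes at all error locators. It is then the true locator, and decoding succeeds.

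Conversely, success implies that the roots of $\Lambda$ include all error locators, so $t=\varepsilon$ and $g\ge0$. Given a nonzero solution of (8), we could interpolate the values $w_j/(\nu_j\Gamma(\xi_j))$ by a polynomial of degree less than $\varepsilon$. Adding it to $\Lambda$ would contradict uniqueness.

For $g<0$, (6) is trivial, so let $g\ge0$. By the Vandermonde property, a nonzero solution has weight greater than $g$. Hence $P_f=0$ for $\varepsilon\le g$. A fixed $\mathbf w$ of weight greater than $g$ solves (8) with probability $Q^{-g}$ if the $\mathbf e_j$ are uniform in $\mathbb F_q^\ell$. Conditioning them to be nonzero costs a factor of at most $(Q/(Q-1))^N\le4$. There are at most $q^\varepsilon$ choices of $\mathbf w$. $\blacksquare$

With these parameters, the maximum of (7) becomes

$$
\pi_{\rm IRS}:=\max_k\max\left\{p_{\rm X}(1),\ \big[p_{\rm E}(k)^\ell p_{\rm X}(k+1)\big]^{\frac1{\ell+1}},\ \Big[\frac qQ\,p_{\rm E}(k)p_{\rm X}(k+1)\Big]^{\frac12}\right\}. \tag{9}
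$$

The first two terms correspond to those balanced in [4, Theorem 1]. The third is absent from the bounded distance model. It is caused by error values that lie on one line in $\mathbb F_q^\ell$.

**Theorem 3.** *Under random labeling, collaborative decoding of an outer $\ell$-IRS code satisfies*

$$
2^{-d}\,\pi_{\rm IRS}^{\,d+\ell+1}\le P_e\le4(2z+1)^N\pi_{\rm IRS}^{\,d-1}.
$$

*Proof.* The upper bound follows from Lemmas 1 and 2. For the lower bound, we treat the terms of (9) in turn. If $d$ fixed symbols are wrong or have class $0$, then $g<0$ in every trial. Hence $P_e\ge p_{\rm X}(1)^d$.

Next, fix $k$ and disjoint sets $J_1,J_2$ of $d-t$ and $t$ positions. With probability $p_{\rm E}(k)^{d-t}p_{\rm X}(k+1)^t$, all symbols in $J_1$ are wrong with class at least $k$, and all symbols in $J_2$ are wrong or have class at most $k$. Then $g<0$ in every trial after the $k$-th. In the first $k$ trials, $J_1\subseteq W$ and $g\le t-1$.

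Take $t=\lfloor d/(\ell+1)\rfloor$. If $g\ge0$, then (8) has at most $\ell(t-1)<|J_1|$ scalar equations, and thus a nonzero solution. So all trials fail. Since $d-t\le\ell(t+1)$, we get

$$
P_e\ge\big[p_{\rm E}(k)^\ell p_{\rm X}(k+1)\big]^{t+1},\qquad(\ell+1)(t+1)\le d+\ell+1.
$$

Now take $t=\lfloor d/2\rfloor$, and require also that the error values in $J_1$ lie in a fixed one-dimensional subspace. Each does so with probability $(q-1)/(Q-1)\ge q/(2Q)$. For $\mathbf w$ supported on $J_1$, (8) reduces to at most $t-1<|J_1|$ scalar equations. Again all trials fail, and

$$
P_e\ge2^{-d}\Big[\frac qQ\,p_{\rm E}(k)p_{\rm X}(k+1)\Big]^{t+1},\qquad2(t+1)\le d+2.\qquad\blacksquare
$$

**Corollary 1.** *Consider long codes with any randomly labeled inner codes and any thresholds. The smallest $P_e$ among all outer codes and decoders with list size $L$ satisfies*

$$
-\frac{\ln P_e}{nd}=-\frac{\ln\pi_L}n+o(1).
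$$

*Collaborative decoding satisfies the same relation with $\pi_{\rm IRS}$. Its exponent is at least $1-1/\ell$ times the optimum for $L=1$.*

*Proof.* Every received inner word has probability at least $e^n$ under every codeword, so $p_{\rm X}(1)\ge e^n/2$ and the exponents are bounded. The prefactors in Theorems 1–3 are $\exp O(N)$, and $\Delta=o(d)$. This proves both relations. Comparing (4) and (9) term by term, and using (2), gives $\pi_{\rm IRS}\le\pi_1^{1-1/\ell}$. $\blacksquare$

Thus, for large $\ell$, a polynomial-time algebraic decoder is nearly optimal among all outer decoders with a single output.

## VI. Optimal Thresholds and Exponents

For Gallager's random inner codes at a rate below capacity, Forney [16] proved bounds which imply, for $T_k\ge0$,

$$
p_{\rm X}(k)\le\exp(-n(E-sT_k)),\qquad p_{\rm E}(k)\le\exp(-n(E+sT_k)). \tag{10}
$$

Here $E>0$ is the random coding exponent at rate $R$, and $0<s\le1/2$ is the associated optimization parameter. The threshold calculations in [4], [5] treat these bounds as equalities. We call (10) *tight* if both bounds hold with equality, up to factors $\exp o(n)$, for all thresholds in $[0,E/s]$.

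Put $x_k:=sT_k\in[0,E]$ and $x_{z+1}:=E$. Inserting (10) into (4) or (9) shows that the exponent $E-\delta$ is achieved if

$$
x_1\le\delta,\qquad x_{k+1}\le\Phi(x_k),\quad k=1,\dots,z, \tag{11}
$$

where $\Phi$ is, respectively,

$$
\begin{aligned}
\Phi_L(x)&:=L(x+R)+(L+1)\delta,\\
\Phi_{\rm IRS}(x)&:=\min\{\ell x+(\ell+1)\delta,\ x+2\delta+(1-1/\ell)R\}.
\end{aligned}
$$

If (10) is tight, then (11) is also necessary by Corollary 1.

**Theorem 4.** *For long, randomly labeled codes whose inner codes satisfy (10), list size $L$ and collaborative decoding achieve, respectively,*

$$
\mathcal E_L=\min\left\{E,\ \frac{S_z(L)\,(2E+R)}{2S_z(L)+1}\right\}, \tag{12}
$$

$$
\mathcal E_{\rm IRS}=E-\max_{0\le j\le z}\frac{E-(z-j)(1-1/\ell)R}{2\,(S_j(\ell)+z-j)+1}, \tag{13}
$$

*where $S_0(\ell):=0$. The thresholds are $T_k=\min\{E,\Phi^{k-1}(\delta)\}/s$, where $\delta=E-\mathcal E$ and $\Phi^{k-1}$ denotes iteration.*

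*If (10) is tight, then (12) is optimal over all thresholds, outer codes, and outer decoders with list size $L$, and (13) is optimal over all thresholds for collaborative decoding.*

*Proof.* For $\delta\ge0$, both maps are increasing and satisfy $\Phi(x)\ge x$ on $x\ge0$. Hence (11) is solvable if and only if $\delta\ge0$ and $\Phi^z(\delta)\ge E$. In that case the stated thresholds solve it.

Induction gives $\Phi_L^z(\delta)=(2S_z(L)+1)\delta+S_z(L)R$, which yields (12).

For $\Phi_{\rm IRS}$, substitute $w=x+\delta$. The two branches become

$$
w\mapsto\ell w+2\delta,\qquad w\mapsto w+2\delta+(1-1/\ell)R.
$$

The first attains the minimum for $w\le R/\ell$, and the second for $w\ge R/\ell$. The orbit starts at $2\delta$ and is nondecreasing. It therefore takes the first branch some number $j$ of times and the second branch afterwards. By monotonicity, no other choice of $j$ gives a smaller result. Thus

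$$
\Phi_{\rm IRS}^z(\delta)=\min_{0\le j\le z}\big\{(2(S_j(\ell)+z-j)+1)\delta+(z-j)(1-1/\ell)R\big\},
$$

which yields (13).

It remains to exclude thresholds outside $[0,E/s]$ when (10) is tight. At any threshold, $p_{\rm X}$ is at least the value of $p_{\rm E}$ at threshold zero, so its exponent is at most $E$. Raising a negative threshold to zero therefore worsens neither inner exponent. Lowering a threshold to $E/s$ keeps the exponent of $p_{\rm X}$ at zero and gives $p_{\rm E}$ the exponent $2E$. Every term of (4) or (9) containing this $p_{\rm E}$ still has exponent at least $E$, so nothing is lost. $\blacksquare$

For $L=\ell$, (12) improves on (1) by $S_z(\ell)R/(2S_z(\ell)+1)$, until it reaches $E$. When (10) is tight, no further improvement is possible with this list size.

**Corollary 2.** *Under the assumptions of Theorem 4, $\lceil E/R\rceil$ trials with $L=1$ achieve Forney's full exponent $E$. If (10) is tight, fewer trials do not. For $\ell\ge2$, we have $\mathcal E_{\rm IRS}\le\mathcal E_{\rm BD}$, with equality if and only if $R\ge\mathcal E_{\rm BD}$.*

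*Proof.* The first two statements follow from (12) and $S_z(1)=z$. The term $j=z$ of (13) gives (1). For $\delta=E-\mathcal E_{\rm BD}$, the orbit of the first branch ends at $w=E+\delta$. Its preceding point is $(E-\delta)/\ell=\mathcal E_{\rm BD}/\ell$. This $\delta$ is feasible exactly when the first branch attains the minimum in every step, that is, when $\mathcal E_{\rm BD}/\ell\le R/\ell$. $\blacksquare$

Since $E\le\ln2-R$, the condition $R\ge\mathcal E_{\rm BD}$ holds for all inner rates of at least half a bit. This includes the example in [4]. At low rates, most of the predicted gain can disappear, as Table I shows.

**Table I.** Relative loss $1-\mathcal E/E$ for $R=E/10$, with (10) taken as tight.

| Outer decoder | $z=1$ | $z=2$ | $z=3$ | $z=5$ | $z=10$ |
|---|---|---|---|---|---|
| BMD | 0.333 | 0.200 | 0.143 | 0.091 | 0.048 |
| Collaborative, $\ell=3$ | 0.311 | 0.173 | 0.114 | 0.061 | 0.016 |
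| Optimum for $L=1$ | 0.300 | 0.160 | 0.100 | 0.045 | 0 |
| Model (1), $\ell=3$ | 0.143 | 0.040 | 0.013 | 0.001 | $<10^{-5}$ |
| Optimum for $L=3$ | 0.100 | 0 | 0 | 0 | 0 |

## VII. Arbitrary Inner Codes

The bounds (10) need not be tight. We now drop this assumption and optimize the inner code as well. Let $D(\cdot\|\cdot)$ be the binary divergence in nats, and put

$$
A(\theta):=\tfrac12D(\theta\|e),\qquad E_{\rm x}:=A(\tfrac12),\qquad\mu:=\ln\frac{1-e}e.
$$

The number $E_{\rm x}$ is the best ML exponent of the BSC at vanishing rate [15]. Consider the system

$$
V=A(\theta_1)=\frac{LA(1-\theta_k)+A(\theta_{k+1})}{L+1},\qquad k=1,\dots,z, \tag{14}
$$

with $\theta_k\in[e,1/2]$ and $\theta_{z+1}=e$.

This system has a solution. Given $\theta_1$, put $G_k:=(L+1)A(\theta_1)-LA(1-\theta_k)$, which is at most $E_{\rm x}$, and define $\theta_{k+1}\in[e,1/2]$ by $A(\theta_{k+1})=\max\{G_k,0\}$. Then $G_z$ is continuous in $\theta_1$, negative at $e$, and positive at $1/2$, so it has a zero. If some $G_k$ is negative, so are all later ones. Hence this zero solves (14). We denote the resulting value by $V_{z,L}$.

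**Theorem 5.** *Consider long, randomly labeled codes of inner rate $R$. No choice of inner code, thresholds, outer code, and outer decoder with list size $L$ achieves an exponent greater than $V_{z,L}+LR/(L+1)$. The supremum of the achievable exponents tends to $V_{z,L}$ as $R\to0$. Moreover,*

$$
V_{z,1}\le E_{\rm x}-\frac{(1-2e)^2}{40z(z+1)},\qquad
V_{z,L}\ge E_{\rm x}-\frac{E_{\rm x}}{2S_z(L)+1}. \tag{15}
$$

*Proof.* Write $a_k:=-\frac1n\ln p_{\rm X}(k)$ and $b_k:=-\frac1n\ln p_{\rm E}(k)$.

*Upper bound.* We first show that, for each $k\le z$ and each fixed $\theta\in(0,1)$,

$$
a_k\le A(\theta)+o(1)\qquad\text{or}\qquad b_k\le A(1-\theta)+o(1). \tag{16}
$$

By Markov's inequality, some realization of the inner code has at least $Q/2$ codewords whose individual probabilities of the two events are at most $4p_{\rm X}(k)$ and $4p_{\rm E}(k)$. By Plotkin's bound, two of them, $\mathbf u$ and $\mathbf u'$, have distance at most $n/2+o(n)$.

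Let $U$ be the distribution obtained by flipping the bits of $\mathbf u$ independently, with probability $\theta$ where the two codewords differ and with probability $e$ elsewhere. By Chebyshev's inequality, with $U$-probability tending to one,

$$
\ln\frac{U(\mathbf r)}{\Pr(\mathbf r\mid\mathbf u)}\le n(A(\theta)+o(1)),\qquad
\ln\frac{U(\mathbf r)}{\Pr(\mathbf r\mid\mathbf u')}\le n(A(1-\theta)+o(1)).
$$

Let $\mathcal Y$ be the set of words that are decoded to $\mathbf u$ and kept in trial $k$. If $U(\mathcal Y)\le1/2$, the first estimate and $\Pr(\mathcal Y^c\mid\mathbf u)\le4p_{\rm X}(k)$ give the first alternative in (16). Otherwise, the second estimate and $\Pr(\mathcal Y\mid\mathbf u')\le4p_{\rm E}(k)$ give the second.

Now choose any $\theta_1,\dots,\theta_{z+1}\in(0,1)$. Since $a_{z+1}=0$, there is a least index $k+1$ for which the first alternative holds with $\theta_{k+1}$. Either $k=0$, or the second alternative holds at $k$ with $\theta_k$. By Corollary 1, every achievable exponent satisfies

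$$
\mathcal E\le\max_{1\le k\le z}\max\left\{A(\theta_1),\ \frac{L\,(A(1-\theta_k)+R)+A(\theta_{k+1})}{L+1}\right\}. \tag{17}
$$

Inserting the solution of (14) proves the first statement.

*Achievability.* Take Gilbert–Varshamov inner codes with distance $d^{\rm i}$. Their relative distance tends to $1/2$ as $R\to0$. For $0\le\sigma\le1/2$, let $Z_\sigma:=e^\sigma(1-e)^{1-\sigma}+e^{1-\sigma}(1-e)^\sigma$. Forney's Chernoff bounds [16] give, for $T_k\ge0$,

$$
p_{\rm X}(k)\le G\exp(n\sigma T_k),\qquad p_{\rm E}(k)\le G\exp(-n(1-\sigma)T_k),
$$

where

$$
G:=\frac1Q\sum_{\mathbf u,\mathbf r}\Pr(\mathbf r\mid\mathbf u)^{1-\sigma}\Big(\sum_{\mathbf u'\ne\mathbf u}\Pr(\mathbf r\mid\mathbf u')\Big)^\sigma\le QZ_\sigma^{d^{\rm i}}.
$$

The last inequality uses subadditivity of $x^\sigma$.

Given any $\theta_k\in[e,1/2]$, choose $\sigma$ with $\theta_k=e^{1-\sigma}(1-e)^\sigma/Z_\sigma$, and set $T_k:=(1/2-\theta_k)\mu$. Then

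$$
A(\theta_k)=-\tfrac12\ln Z_\sigma-\sigma T_k,\qquad A(1-\theta_k)=A(\theta_k)+T_k.
$$

So $a_k\ge A(\theta_k)$ and $b_k\ge A(1-\theta_k)$, up to terms that vanish as $n\to\infty$ and then $R\to0$. By Corollary 1, for any $1/2\ge\theta_1\ge\dots\ge\theta_{z+1}=e$, we achieve in this limit the smallest of the $z+1$ expressions in (14). The solution of (14) is ordered in this way: $G_1\le A(\theta_1)$ gives $\theta_2\le\theta_1$, and $G_k$ increases with $\theta_k$. This proves the second statement.

*Estimates.* Let $x_k$ be the solution of (11) from Theorem 4 for $\Phi_L$, with $E=E_{\rm x}$ and $R=0$. Choose $\theta_k\in[e,1/2]$ with $A(\theta_k)=E_{\rm x}-x_k$. Convexity of $A$ gives $A(1-\theta_k)\ge E_{\rm x}+x_k$, and the second inequality in (15) follows.

For the first, put $c:=1/2-e$. We have $\mu\ge4c$ and

$$
A(\tfrac12+y)=E_{\rm x}+\tfrac12\mu y+\tfrac12D(\tfrac12+y\,\|\,\tfrac12)\le E_{\rm x}+\tfrac12\mu y+2y^2.
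$$

For $k=1,\dots,z+1$, take $u_k:=1/(5(z+2-k))$ and $\theta_k:=1/2-cu_k$. Then $u_{k+1}-u_k=5u_ku_{k+1}$ and $u_k^2+u_{k+1}^2\le\frac52u_ku_{k+1}$. Hence

$$
\frac{A(1-\theta_k)+A(\theta_{k+1})}2\le E_{\rm x}-\tfrac52c^2u_ku_{k+1}\le E_{\rm x}-\frac{c^2}{10z(z+1)}.
$$

Also, $A(\theta_1)\le E_{\rm x}-c^2u_1$ obeys the same bound. Insert these values into (17) with $L=1$ and let $R\to0$. $\blacksquare$

As an example, let $e=0.1$, $R=0.01$, $z=1$, and $\ell=3$. Gallager's exponent is $E=\ln1.25-R$, so both [4] and [5] predict $6E/7>0.182$. But (17), with $L=1$, $\theta_1=0.42$, and $\theta_2=e$, gives $\mathcal E<0.180$. Under random labeling, no inner code, threshold, outer code, or outer decoder with a single output attains the prediction.

## VIII. Conclusions

For long, randomly labeled concatenated codes with fixed thresholds, we determined the best exponent over all outer codes and decoders with a given list size, in terms of the inner error and erasure probabilities. Collaborative decoding of $\ell$-IRS codes achieves at least the fraction $1-1/\ell$ of the optimum for a single output.

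Under the linear approximation, the bounded distance model of [4] describes collaborative decoding correctly at high inner rates, but overestimates it at low rates. Without that approximation, and at vanishing inner rate, a loss that decays exponentially in $z$ is possible exactly when each trial may return at least two codewords.

Our lower bounds do not cover labelings designed jointly with the outer code, adaptive erasing, or decoders that pass information between trials. The construction for $L\ge2$ uses exhaustive search, and we leave open whether an efficient decoder can replace it.
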